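# The Sample Complexity of Sparsity-Regularized Federated Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent algorithms for federated matrix completion can replace the ridge penalty on the two factors by an entrywise $\ell_1$ penalty. We ask how many ratings per user the resulting estimator needs, and we answer the question up to constant factors for every $\ell_q^q$ penalty with $1\le q\le2$. For a matrix of rank $s$, fitted with inner dimension $r\ge2s$, the answer is
$$\min\{r,\ s^{2-q/2}\}.$$
Above this order, global minimizers approximately recover every matrix of rank $s$ and bounded mean square. Below it, on large matrices with Gaussian factors, every global minimizer predicts essentially no better than the zero matrix, whatever the regularization weights. At large inner dimension the $\ell_1$ penalty therefore needs $\Theta(s^{3/2})$ ratings per user, whereas the ridge penalty needs $\Theta(s)$. Between these two orders, all global minimizers of the $\ell_1$ problem fail while a non-global local minimizer succeeds. Even when every user has one nonzero coefficient, the $\ell_1$ penalty can need exponentially more ratings per user than are statistically necessary.

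## 1 Introduction

A recommendation system predicts the missing entries of a rating matrix $M\in\mathbb R^{m\times n}$, with $m$ users and $n\le m$ items, by fitting a product $UV$ to the observed entries. Here $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{r\times n}$. The inner dimension $r$, which we call the *width*, is chosen without knowing the rank $s$ of the signal. One task of the regularizer is to make excess width harmless.

In the federated setting the users are divided among $p$ clients. Client $i$ holds the observed positions $\Omega_i$ and the rows $U_i$ of $U$ that belong to its users, while $V$ is shared. Hytla, Nghia, Phan and Rice [1] designed the algorithm FedMC-ADMM for this setting, with nonsmooth regularizers as a main feature. They apply it to the problem
$$\min_{U,V}\ F(U,V):=\frac1p\sum_{i=1}^p\Big[\frac12\sum_{(t,j)\in\Omega_i}(M-UV)_{tj}^2+\lambda\|U_i\|_q^q\Big]+\gamma\|V\|_q^q, \tag{1}$$
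with $q=2$ and with $q=1$. The norms are entrywise and $\lambda,\gamma>0$. Their theory concerns convergence to stationary points. We ask a statistical question about the same model:

> How many ratings per user does problem (1) need in order to predict the missing ones?

For $q=1$ and large width, it is not clear that the model predicts anything. Taking $V$ to be the identity and storing the observed ratings in $U$ gives two sparse factors that fit the data exactly. Their product is zero at every unobserved entry.

We show that the model does predict, and that the required number $d$ of ratings per user has order
$$d_*=\min\{r,\ s^{2-q/2}\}. \tag{2}$$
Errors are measured by the squared loss truncated at one.

- **Sufficiency (Theorem 4.6).** For every matrix of rank $s$ and bounded mean square, global minimizers with small enough $\lambda\gamma$ have error $O\big(\sqrt{(d_*/d)\log(ed/d_*)}\big)$.
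- **Necessity (Theorem 4.13).** Suppose $M$ has Gaussian factors, $n\ge s^5$ and $r\ge2s$. If $d/d_*$ is a small constant, then for all $\lambda,\gamma>0$ every global minimizer is essentially no better than predicting zero.

The threshold (2) contains no logarithmic factor and does not depend on the number of users or clients. For $q=1$, it says that up to width $s^{3/2}$ the penalty does not improve on the order $r$ given by the width constraint alone. Beyond that width, the penalty stops any further growth.

Finally, we draw two consequences. For $q<2$ there is a range of sample sizes in which a local minimizer completes the matrix and no global minimizer does. Also, for $s$ groups of identical users, problem (1) needs $\Theta(s)$ ratings per user, although $O(\log s)$ suffice when the groups are large.

## 2 Related Work

Generalization bounds for matrices of bounded rank were obtained by Srebro, Alon and Jaakkola [2] by counting sign patterns. Srebro and Shraibman [3] treated the nuclear norm and the max-norm. Foygel and Srebro [4] deduced approximate recovery from a number of entries per row that is linear in the rank, up to a logarithm in the nuclear norm case. Since the ridge penalty induces the nuclear norm, the sufficiency of order $s$ for $q=2$ is essentially known. For $q=1$, the best bound we can extract from these works has order $\min\{r,s^3\}$. It follows by bounding the Euclidean norms of typical factor rows by their $\ell_1$ norms.

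Ledent and Alves [5] studied Schatten quasi-norms by splitting a matrix into a low-rank part and a small part. We use a splitting of this kind, although our penalty is not a function of the singular values. For the rank-restricted matrix Lasso, Zhang [6] recently showed that the sharp restricted isometry threshold for global minimizers does not depend on the search rank. By contrast, the sampling threshold (2) does depend on the width when $q<2$.

Bach, Mairal and Ponce [7] considered *squared* norms of the factor columns at unrestricted width. With the $\ell_1$ norm on both sides they obtain the entrywise $\ell_1$ norm of the product, which sets every unobserved entry to zero. The unsquared penalty in (1) behaves differently. Soni, Jain, Haupt and Gonella [8] proved error bounds for sparse factor models, using an $\ell_0$ penalty on one factor and a prescribed width. Sambasivan and Haupt [9] gave corresponding minimax lower bounds. Minimax bounds cannot show the loss in (2), which belongs to the estimator.

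Our lower bound borrows several ideas:

- Lemma 4.7 stores values on an acyclic random graph, as in the perfect hashing of Czech, Havas and Majewski [10].
- The Gaussian channel in Lemma 4.8 is the one used by El Alaoui and Montanari [12] to obtain Eldan's decomposition of measures [11].
- Lemma 4.9 is close in spirit to the Gap-Hamming lower bound of Chakrabarti and Regev [13], although we do not use their theorem.
- Lemma 4.10 is a version of the subsampling principle for dense problems [14, 15], with a proof included.

We know of no earlier determination of the sample complexity of (1) for any $q<2$.

## 3 Notations and Preliminaries

Throughout, $q\in[1,2]$ and $m\ge n$. The letter $C$ denotes absolute constants, and no constant depends on $q$. Scalar functions, including squares, act entrywise on matrices. We write $\|\cdot\|$ for the Euclidean norm and $I(\cdot\,;\cdot)$ for mutual information.

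**Assumption 3.1.** The sample $\Omega=\bigcup_i\Omega_i$ consists of $md$ independent uniform positions in $[m]\times[n]$, where $d\ge1$. It is independent of $M$. Repeated positions are counted with multiplicity.

This assumption holds in all that follows. Let $\operatorname{av}X$ and $\operatorname{av}_\Omega X$ be the averages of $X_{tj}$ over all positions and over $\Omega$.

**Definition 3.2 (Error).** With $\ell(x)=\min\{1,x^2\}$, set
$$\operatorname{err}(X)=\operatorname{av}\ell(X-M),\qquad \operatorname{err}_\Omega(X)=\operatorname{av}_\Omega\ell(X-M).$$

The mean squared error of $X$ is at least $\operatorname{err}(X)$. If the ratings lie in $[-1,1]$ and $X$ is clipped to that range, its mean squared error is at most $4\operatorname{err}(X)$. The function $\ell$ is $2$-Lipschitz and satisfies
$$\ell(x+y)\le2\ell(x)+2\ell(y),\qquad|\ell(x)-\ell(y)|\le2\sqrt{\ell(x-y)}. \tag{3}$$
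For $Z\sim N(0,1)$ put $e_0=\mathbb E\,\ell(Z)\approx0.516$. We also use the function $\omega(\delta)=\sqrt{\delta\log(e/\delta)}$, which increases from $0$ to $1$ on $(0,1]$.

Let $\nu(B)=\|B\|_*/\sqrt{mn}$ be the normalized nuclear norm, and let $B_K$ be the rank-$K$ truncation of the singular value decomposition of $B$. That decomposition gives vectors $f_t,g_j\in\mathbb R^{\operatorname{rank}B}$ with
$$B_{tj}=\langle f_t,g_j\rangle,\qquad\frac1m\sum_t\|f_t\|^2=\frac1n\sum_j\|g_j\|^2=\nu(B). \tag{4}$$
For $a_1\ge a_2\ge\dots\ge0$ we have Stechkin's inequality
$$\sum_{k>K}a_k^2\le a_{K+1}\sum_ka_k\le\frac1K\Big(\sum_ka_k\Big)^2. \tag{5}$$
In particular, $\operatorname{av}(B-B_K)^2\le\nu(B)^2/K$.

**Lemma 3.3.** The following statements hold.

(a) Let a class of subsets of $[m]\times[n]$ have growth function $\Pi$. With probability at least $1-4e^{-m}$, every set $E$ in the class satisfies
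$$\operatorname{av}\mathbf 1_E\le2\operatorname{av}_\Omega\mathbf 1_E+\frac{4(\log\Pi(2md)+m)}{md}.$$

(b) If $N\ge P$, then $N$ real polynomials of degree at most $D$ in $P$ variables have at most $(8eDN/P)^P$ sign patterns in $\{-,0,+\}^N$.

(c) For a real matrix $E$ and vectors $f_t,g_j$ of norm at most one,
$$\sum_{t,j}E_{tj}\langle f_t,g_j\rangle\le2\max_{\sigma_t,\tau_j=\pm1}\sum_{t,j}E_{tj}\sigma_t\tau_j.$$

(d) A probability measure $Q$ on $\mathbb R^s$ can be coupled with the standard Gaussian measure $G$ so that the expected squared distance is at most $2\,\mathrm{KL}(Q\|G)$.

*Proof.* (a) This is the Vapnik–Chervonenkis relative deviation bound [16, Theorem 5.1], combined with $2\sqrt{xy}\le x/2+2y$. (b) This is Warren's bound; see [17]. (c) This is Grothendieck's inequality [18]. (d) This is Talagrand's inequality [19]. ∎

We also use symmetrization, contraction and the bounded differences inequalities [20]. For a finite family $\mathcal H$ of $[0,1]$-valued functions and $N$ independent samples,
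$$\mathbb E\max_{h\in\mathcal H}|\text{sample mean of }h-\text{mean of }h|\le\sqrt{\frac{\log(2|\mathcal H|)}{2N}}. \tag{6}$$
By Hoeffding's comparison theorem, (6) also holds for sampling without replacement.

## 4 Model Description and Sample Complexity Analysis

### 4.1 Model Description

For a pair $(U,V)$ of any width, define its *cost* by
$$A(U,V)=\sum_ka_k,\qquad a_k=\Big(\frac{\|U_{:k}\|_q^q\,\|V_{k:}\|_q^q}{mn}\Big)^{1/2}.$$
The Cauchy–Schwarz inequality gives
$$A(U,V)^2\le\frac{\|U\|_q^q\|V\|_q^q}{mn}. \tag{7}$$
Put $\mu=4\sqrt{p\lambda\gamma mn}/(md)$. Applying the arithmetic–geometric mean inequality to each $k$ yields
$$\frac{2p}{md}F(U,V)\ge\operatorname{av}_\Omega(UV-M)^2+\mu A(U,V).$$
Equality is reached by rescaling each $U_{:k}$ and $V_{k:}$ by reciprocal factors, and setting both to zero when $a_k=0$. This changes neither the product nor the cost.

Global minimizers of (1) exist by coercivity, and they therefore minimize the right-hand side. In particular, if a pair $(U',V')$ of width at most $r$ fits $M$ exactly on $\Omega$, then every global minimizer satisfies
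$$A(U,V)\le A(U',V'),\qquad\operatorname{err}_\Omega(UV)\le\mu A(U',V'). \tag{8}$$

The threshold comes from comparing two exact fits. Factoring the true matrix costs about $s^{1-q/4}$. Memorizing the sample costs about $\sqrt d$, and we will see that this needs width only of order $d$. The two costs agree at $d=s^{2-q/2}$. To justify this comparison, we must show that every fit much cheaper than $\sqrt d$ generalizes. We must also show that no pair much cheaper than $s^{1-q/4}$ approximates a typical matrix of rank $s$.

Both arguments use the following decomposition.

**Lemma 4.1.** Let $A(U,V)\le A$, let $K\ge1$ be an integer, and let $h>0$. Order the terms so that $a_1\ge a_2\ge\cdots$. There are matrices $B$ and $S$ with
$$\nu(B)\le h^{1-q/2}A,\qquad\nu(S)\le h^{-q/2}A,$$
such that the matrix $L=\sum_{k\le K}U_{:k}V_{k:}+B_K$, of rank at most $2K$, satisfies
$$\ell(UV-L)\le\ell(B-B_K)+\ell(S)\quad\text{entrywise}, \tag{9}$$
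$$\operatorname{av}\ell(B-B_K)+\operatorname{av}\ell(S)\le(h^{2-q}+h^{-q})A^2/K. \tag{10}$$

*Proof.* Define $\phi(0)=\psi(0)=0$ and, for $x\ne0$,
$$\phi(x)=\operatorname{sgn}(x)|x|^{q/2}e^{-(1-q/2)|\log|x||},\qquad\psi(x)=|x|^{q/2}e^{-(q/2)|\log|x||}.$$
Then $\phi(x)=x$ for $|x|\le1$, and $\psi(x)=\min\{1,|x|^q\}$.

For $c\ge0$ we have $e^{-c|y|}=\mathbb E\,e^{\mathrm i\tau y}$, where $\tau$ is a Cauchy variable of scale $c$. Take $c=1-q/2$. For vectors $u$ and $v$, the matrix $\phi(uv^\top)$ is then the expectation of the complex rank-one matrix with entries
$$\operatorname{sgn}(u_t)|u_t|^{q/2+\mathrm i\tau}\cdot\operatorname{sgn}(v_j)|v_j|^{q/2+\mathrm i\tau}.$$
This rank-one matrix has nuclear norm $(\|u\|_q^q\|v\|_q^q)^{1/2}$, so the same number bounds $\|\phi(uv^\top)\|_*$. Omitting the signs and taking $c=q/2$ gives the same bound for $\psi(uv^\top)$.

Now set
$$B=h\sum_{k>K}\phi(U_{:k}V_{k:}/h),\qquad S=\sum_{k>K}\psi(U_{:k}V_{k:}/h).$$
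The bounds on $\nu(B)$ and $\nu(S)$ follow by the triangle inequality.

If $S_{tj}\ge1$, then (9) is trivial at $(t,j)$. If $S_{tj}<1$, then $|U_{tk}V_{kj}|<h$ for every $k>K$, and so $(UV-L)_{tj}=(B-B_K)_{tj}$. This proves (9).

Finally, (5) gives $\operatorname{av}(B-B_K)^2\le h^{2-q}A^2/K$ and
$$\operatorname{av}\ell(S)\le\operatorname{av}S\le h^{-q}\sum_{k>K}a_k^2\le h^{-q}A^2/K.$$
This proves (10). ∎

### 4.2 Sufficient Number of Ratings

The next two lemmas adapt the arguments of [2] and [3] in a form that has no logarithm of the dimensions.

**Lemma 4.2.** Let $1\le K\le d/2$ be an integer. With probability at least $1-4e^{-m}$, every $L$ of rank at most $K$ satisfies
$$\operatorname{err}(L)\le2\operatorname{err}_\Omega(L)+C\frac Kd\log\frac{ed}K.$$

*Proof.* Consider the sets $\{(t,j):(L-M)_{tj}^2>z\}$. Membership is decided by the sign of a polynomial of degree four in $z$ and the entries of two factors of $L$. There are at most $3Km\le2md$ variables. Lemma 3.3(b) gives $\log\Pi(2md)\le CKm\log(ed/K)$. Apply Lemma 3.3(a), and integrate using $\ell(x)=\int_0^1\mathbf 1\{x^2>z\}\,dz$. ∎

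**Lemma 4.3.** Let $A\ge1$. With probability at least $1-e^{-m}$, every $B$ with $\nu(B)\le A$ satisfies
$$\operatorname{av}_\Omega\ell(B)\le\operatorname{av}\ell(B)+CA/\sqrt d.$$

*Proof.* Factor $B$ as in (4), and set
$$w_t=\lfloor\|f_t\|/\sqrt A\rfloor+1,\qquad z_j=\lfloor\|g_j\|/\sqrt A\rfloor+1.$$
These positive integers satisfy $\sum w_t^2\le4m$ and $\sum z_j^2\le4n$. Hence $\sum w_t\le2m$ and $\sum z_j\le2n$, so there are at most $\binom{2m}m\binom{2n}n\le16^m$ possible pairs $(w,z)$.

Fix such a pair. Let $\Delta$ be the supremum of $\operatorname{av}_\Omega\ell(B)-\operatorname{av}\ell(B)$ over all $B_{tj}=\langle f_t,g_j\rangle$ with $\|f_t\|\le\sqrt A\,w_t$ and $\|g_j\|\le\sqrt A\,z_j$. Write $(t_i,j_i)$ for the sampled positions and $\epsilon_i$ for independent uniform signs. Symmetrization, contraction and Lemma 3.3(c) give
$$\mathbb E\Delta\le\frac{CA}{md}\,\mathbb E\max_{\sigma,\tau}\sum_i\epsilon_iw_{t_i}z_{j_i}\sigma_{t_i}\tau_{j_i}
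\le\frac{CA}{md}\Big((m+n)\,\mathbb E\sum_iw_{t_i}^2z_{j_i}^2\Big)^{1/2}\le\frac{CA}{\sqrt d}.$$
The middle step bounds the maximum of $2^{m+n}$ sub-Gaussian variables.

Changing one sampled position changes $\Delta$ by at most $1/(md)$. Thus $\Delta>\mathbb E\Delta+2/\sqrt d$ has probability at most $e^{-8m}$. A union bound over $(w,z)$ completes the proof. ∎

**Theorem 4.4 (Uniform generalization).** Let $M$ be any matrix, let $A\ge1$, and suppose $\delta:=\min\{r,A^2\}/d\le1$. With probability at least $1-5e^{-m}$, every pair of width $r$ and cost at most $A$ satisfies
$$\operatorname{err}(UV)\le8\operatorname{err}_\Omega(UV)+C\omega(\delta).$$

*Proof.* Since $\operatorname{err}\le1$, we may assume $\delta\le1/64$. If $r\le A^2$, the claim follows from Lemma 4.2 with $K=r$, because $\omega(\delta)^2\le\omega(\delta)$.

Otherwise $\delta=A^2/d$. Put $K_0=d\sqrt{\delta/\log(e/\delta)}$ and $K=\lceil K_0\rceil$. Then $K_0\ge d\delta\ge1$, so $K\le2K_0$. It follows that
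$$2K\le\frac d2,\qquad\frac{A^2}K\le\omega(\delta),\qquad\frac{2K}d\log\frac{ed}{2K}\le4\omega(\delta).$$
Work on the events of Lemma 4.2, for rank $2K$, and of Lemma 4.3. Given $(U,V)$, take $L$ from Lemma 4.1 with $h=1$. Both $B-B_K$ and $S$ have $\nu\le A$. Hence (9), (10) and Lemma 4.3 give
$$\operatorname{av}\ell(UV-L)\le2\omega(\delta),\qquad\operatorname{av}_\Omega\ell(UV-L)\le C\omega(\delta).$$
Using (3), then Lemma 4.2, then (3) again, we obtain
$$\operatorname{err}(UV)\le2\operatorname{err}(L)+C\omega(\delta)\le4\operatorname{err}_\Omega(L)+C\omega(\delta)\le8\operatorname{err}_\Omega(UV)+C\omega(\delta).$$
This completes the proof. ∎

**Remark 4.5.** Theorem 4.4 assumes neither optimality of $(U,V)$ nor low rank of $M$. It therefore applies to noisy ratings, and to all iterates of FedMC-ADMM of cost at most $A$. By (7), the server can evaluate the bound from two numbers per client: the local training loss and $\|U_i\|_q^q$.

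**Theorem 4.6 (Sufficiency).** Suppose $\operatorname{rank}M\le s\le r$ and $\operatorname{av}M^2\le2$. Let $d_*$ be as in (2), and assume
$$d\ge d_*,\qquad0<\mu\le s^{q/4-1}\sqrt{d_*/d}.$$
With probability at least $1-5e^{-m}$, every global minimizer of (1) satisfies
$$\operatorname{err}(UV)\le C\omega(d_*/d).$$

*Proof.* Write $M=\sum_{k\le s}\sigma_ku_kv_k^\top$ with $\|u_k\|^2=m$, $\|v_k\|^2=n$ and $\sum\sigma_k^2\le2$. Since $q\le2$, we have $\|u_k\|_q^q\le m$ and $\|v_k\|_q^q\le n$. By Hölder's inequality, this factorization has cost at most
$$\sum_k\sigma_k^{q/2}\le\sqrt2\,s^{1-q/4}=:A.$$
By (8), every global minimizer has cost at most $A$ and $\operatorname{err}_\Omega\le\sqrt{2d_*/d}$. The claim is trivial if $d<2d_*$. Otherwise apply Theorem 4.4, where $\delta\le2d_*/d$. ∎

### 4.3 Necessary Number of Ratings

We first show that the sample can be memorized cheaply at moderate width. In the construction, the shared factor is a hash function on the items, and each private row is a table of one user's ratings.

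**Lemma 4.7.** Let $M=U^*V^*$ for a random pair of width $s$ that is independent of $\Omega$. Suppose that for all $t,j,j'$,
$$\mathbb E\,M_{tj}M_{tj'}=\mathbf 1\{j=j'\},\qquad\mathbb E\|U^*_{t:}\|_q^q\le\alpha,\qquad\mathbb E\|V^*_{:j}\|_q^q\le\alpha'.$$
If $r\ge s+2$, there is a random pair $(U',V')$ of width at most $r$ that fits $M$ exactly on $\Omega$ and satisfies
$$\mathbb E\,A(U',V')\le\sqrt{6d}+\sqrt{\frac{15\alpha\alpha'd}{r-s}}.$$

*Proof.* Let $b=\lfloor(r-s)/2\rfloor\ge(r-s)/3$. Take $b$ left vertices and $b$ right vertices. Independently assign to each item a uniform left vertex and a uniform right vertex. Let column $j$ of $V^{(1)}\in\mathbb R^{2b\times n}$ be the indicator of the two vertices of item $j$. Then $\|V^{(1)}\|_q^q=2n$.

Suppose user $t$ has $d_t$ distinct observed items, so that $\mathbb E\,d_t\le d$. These items are the edges of a bipartite multigraph $\Gamma_t$. Call $t$ *good* if $d_t\le b/4$ and $\Gamma_t$ is a forest.

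Condition on $\Omega$ and suppose $d_t\le b/4$. A cycle with $2k$ edges requires $2k$ independent coincidences of endpoints, and a path with $k$ edges requires $k-1$. Counting a double edge as a cycle, we get
$$\mathbb E\#\{\text{cycles}\}\le\sum_{k\ge1}(d_t/b)^{2k}\le d_t/b,\qquad
\mathbb E\#\{\text{paths}\}\le\sum_{k\ge1}2d_t^kb^{1-k}\le3d_t. \tag{11}$$
Markov's inequality gives $\mathbb P(d_t>b/4)\le4d/b$. So a user fails to be good with probability at most $5d/b$.

For a good user, root each tree of $\Gamma_t$ at its first vertex in a fixed order, and give the roots the value zero. Moving away from the roots, assign values so that the two ends of edge $j$ sum to $M_{tj}$. These values form row $t$ of $U^{(1)}$. For all other users, let this row be zero.

A vertex at depth $k$ receives a signed sum of $k$ distinct entries of row $t$ of $M$. The graph is independent of $M$, so this value has conditional second moment $k$. Its conditional $q$-th absolute moment is thus at most $k^{q/2}\le k$. The sum of all depths is at most the number of paths. Hence (11) gives $\mathbb E\|U^{(1)}\|_q^q\le3md$.

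Let $U^{(2)}$ be $U^*$ with the rows of the good users set to zero. Then $\mathbb E\|U^{(2)}\|_q^q\le5md\alpha/b$. The pair
$$U'=[U^{(1)},U^{(2)}],\qquad V'=[V^{(1)};V^*]$$
fits every observed entry. Its cost is the sum of the costs of its two blocks. Applying (7) and the Cauchy–Schwarz inequality to each block gives the stated bound. ∎

It remains to show that cheap pairs cannot approximate $M$. Define
$$\rho(u)=\sum_k\min\{|u_k|,u_k^2\}.$$
Note that $\rho(u)\le\|u\|_q^q$ for every $q\in[1,2]$. The next lemma shows that a random vector with small $\rho$ has a good approximation that carries little information, in any dimension.

**Lemma 4.8.** Let $u$ be a random vector with finitely many values and $\mathbb E\rho(u)\le R$. There is a vector $\hat u$, computed from $u$ and independent randomness, such that
$$I(u;\hat u)\le CR,\qquad\big\|\mathbb E(u-\hat u)(u-\hat u)^\top\big\|_F\le2\sqrt R.$$

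*Proof.* Write $u=u'+u''$, where $u'$ keeps the entries of modulus greater than one. Then $\mathbb E\|u'\|_1+\mathbb E\|u''\|^2\le R$.

*Large entries.* Put $c_k=\mathbb E|u'_k|$, and set $\hat u'_k=0$ if $c_k=0$. Otherwise round $\sqrt{c_k}\,u'_k$ at random to an adjacent integer $\zeta_k$, without bias and independently over $k$, and set $\hat u'_k=\zeta_k/\sqrt{c_k}$.

Unbiased rounding of a number $z$ has mean absolute value $|z|$ and variance at most $|z|$. Therefore
$$\mathbb E|\zeta_k|=c_k^{3/2},\qquad\mathbb E(u'_k-\hat u'_k)^2\le\sqrt{c_k}.$$
The second moment matrix $D$ of $u'-\hat u'$ is diagonal, so $\|D\|_F^2\le\sum c_k\le R$.

Among laws on the nonnegative integers with a given mean, the geometric law has the largest entropy. Hence an integer variable with mean absolute value $z$ has entropy at most
$$\log(1+z)+z\log(1+1/z)+\min\{1,z\}\log2\le Cz^{2/3}.$$
The entropy of $\zeta=(\zeta_k)$ is thus at most $C\sum c_k\le CR$.

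*Small entries.* Let $Y=u''+g$, where $g$ is an independent standard Gaussian vector, and put $\hat u''=\mathbb E[u''\mid Y]$. Comparing the conditional law of $Y$ with the standard Gaussian law gives $I(u;Y)\le\frac12\mathbb E\|u''\|^2\le R/2$.

Let $Q$ be the second moment matrix of $u''-\hat u''$. In every direction, the conditional mean has no larger mean squared error than either of the estimators $Y$ and $0$. So $\|Q\|_{\rm op}\le1$ and $\operatorname{tr}Q\le R$, which give $\|Q\|_F^2\le R$.

Set $\hat u=\hat u'+\hat u''$. Then $I(u;\hat u)$ is at most $I(u;Y)$ plus the entropy of $\zeta$. The rounding error is centered given $(u,g)$, so $u-\hat u$ has second moment matrix $D+Q$. Both claims follow. ∎

**Lemma 4.9.** For every $\varepsilon>0$ there is $\kappa\in(0,1)$ with the following property. Let $s\ge1/\kappa$, and let $x,y$ be independent standard Gaussian vectors in $\mathbb R^s$. Let $f,g$ be measurable maps from $\mathbb R^s$ into a common Euclidean space, with finitely many values, all satisfying $\rho\le\kappa s$. Then
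$$\mathbb E\,\ell\Big(\frac{\langle f(x),g(y)\rangle-\langle x,y\rangle}{\sqrt s}\Big)\ge e_0-\varepsilon.$$

*Proof.* It suffices to show that the lower limit of the left side is at least $e_0$ along any sequence of instances with $\kappa\to0$ and $s\to\infty$. Write $T(x,y)=\langle x,y\rangle/\sqrt s$.

*Step 1: an additive approximation.* Apply Lemma 4.8 to $u=f(x)$ and to $v=g(y)$, with independent randomness. Set
$$\hat X=\frac{\langle u,\hat v\rangle+\langle\hat u,v\rangle-\langle\hat u,\hat v\rangle}{\sqrt s}=\frac{\langle u,v\rangle-\langle u-\hat u,v-\hat v\rangle}{\sqrt s}.$$
By independence, $\mathbb E\langle u-\hat u,v-\hat v\rangle^2$ is the inner product of the two second moment matrices, so it is at most $4\kappa s$. We may therefore replace $\langle u,v\rangle/\sqrt s$ by $\hat X$. Conditionally on $(\hat u,\hat v)$, the vectors $x$ and $y$ are independent, and $\hat X$ is a function of $x$ plus a function of $y$.

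*Step 2: eliminating the predictor.* Fix $\xi\in\mathbb R$ and let $\chi(z)=e^{-\mathrm i\xi z}-e^{-\xi^2/2}$. Let $x'$ be a conditionally independent copy of $x$ given $\hat u$. Define $y'$ from $\hat v$ in the same way, with $(x,x')$ independent of $(y,y')$.

Given $(\hat u,\hat v)$, the variable $e^{\mathrm i\xi\hat X}$ is a product of unimodular functions of $x$ and of $y$. Two conditional applications of the Cauchy–Schwarz inequality remove these two factors. Averaging over $(\hat u,\hat v)$ and using Jensen's inequality, we obtain
$$\big|\mathbb E\,\chi(T(x,y))e^{\mathrm i\xi\hat X}\big|^4\le\mathbb E\Big[\chi(T(x,y))\,\overline{\chi(T(x',y))}\;\overline{\chi(T(x,y'))}\,\chi(T(x',y'))\Big]. \tag{12}$$

*Step 3: the right side of (12) tends to zero.* The vector $x'$ is standard Gaussian, and data processing gives $I(x;x')\le I(u;\hat u)\le C\kappa s$. Apply Lemma 3.3(d) to the conditional law of $x'$ given $x$. This gives a standard Gaussian vector $x''$, independent of $x$, with
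$$\mathbb E\|x'-x''\|^2\le2I(x;x')\le C\kappa s.$$
Construct $y''$ likewise, keeping the triples $(x,x',x'')$ and $(y,y',y'')$ independent.

Each member of either triple has identity covariance. Replacing $(x',y')$ by $(x'',y'')$ therefore changes each value of $T$ in (12) by at most $C\sqrt\kappa$ in $L^2$. Since $\chi$ is bounded and Lipschitz, the right side changes by $o(1)$.

The vectors $x,x'',y,y''$ are independent. By the multivariate central limit theorem, the four new values of $T$ converge in law to independent standard normal variables. Since $\mathbb E\chi(Z)=0$, the right side of (12) tends to zero.

*Step 4: conclusion.* Let $Z\sim N(0,1)$ be independent of $\hat X$. We have shown that, for every $\xi$,
$$\mathbb E\,e^{\mathrm i\xi(\hat X-T(x,y))}-\mathbb E\,e^{\mathrm i\xi(\hat X-Z)}\to0.$$
The function $1-\ell(z)=(1-z^2)_+$ has an integrable Fourier transform. Fourier inversion and dominated convergence give
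$$\mathbb E\,\ell(\hat X-T(x,y))-\mathbb E\,\ell(\hat X-Z)\to0.$$
Among intervals of a given length, the centered one has the largest Gaussian measure. Hence $\mathbb E\,\ell(a-Z)\ge e_0$ for every real $a$, which proves the claim. ∎

In Lemma 4.9, a user's factor depends only on that user's vector $x$. In a finite matrix it may depend on all the data. The next lemma shows that this extra freedom gains little.

**Lemma 4.10.** Let $x_1,\dots,x_m,y_1,\dots,y_n$ be independent copies of independent random vectors $x$ and $y$. Let $\Sigma$ be a finite set with at least two elements, and let $\Theta(x,y,u,v)\in[0,1]$ be measurable for $u,v\in\Sigma$. Define
$$\vartheta=\inf_{f,g}\mathbb E\,\Theta(x,y,f(x),g(y)),\qquad\hat\vartheta=\min_{u_t,v_j\in\Sigma}\frac1{mn}\sum_{t,j}\Theta(x_t,y_j,u_t,v_j),$$
where $f,g$ range over measurable maps into $\Sigma$. Then
$$\mathbb E\hat\vartheta\ge\vartheta-Cn^{-1/4}\sqrt{\log|\Sigma|},\qquad\operatorname{Var}\hat\vartheta\le1/n.$$

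*Proof.* Changing one $x_t$ or one $y_j$ changes $\hat\vartheta$ by at most $1/m$ or $1/n$, respectively. This gives the variance bound.

For the mean, put $\sigma=\log|\Sigma|$ and $k=\lceil\sqrt n\rceil$. We may assume $k\le n/2$. For a $k$-subset $J\subset[n]$, let $\mathcal F_J$ consist of the maps
$$f(x)=\operatorname*{argmin}_{u\in\Sigma}\sum_{j\in J}\Theta(x,y_j,u,v_j),\qquad(v_j)_{j\in J}\in\Sigma^J,$$
with ties broken by a fixed order. This family has at most $|\Sigma|^k$ members and depends only on $(y_j)_{j\in J}$. Set
$$\vartheta_J=\min_{f\in\mathcal F_J}\frac1n\sum_j\min_{v\in\Sigma}\frac1m\sum_t\Theta(x_t,y_j,f(x_t),v).$$

Fix the data and labels that attain $\hat\vartheta$. Choose $J$ uniformly at random, and take the map $f$ defined by the optimal labels $(v_j)_{j\in J}$. In row $t$, the label $f(x_t)$ minimizes the average over $J$. By (6), its average over all columns exceeds that of $u_t$ by at most $C\sqrt{\sigma/k}$ in expectation. Since the $y_j$ are exchangeable, it follows that
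$$\mathbb E\vartheta_{[k]}\le\mathbb E\hat\vartheta+C\sqrt{\sigma/k}.$$

We now bound $\mathbb E\vartheta_{[k]}$ from below. Condition on all the $y_j$. For each $j$, apply (6) to the at most $|\Sigma|^{k+1}$ pairs $(f,v)$. This gives
$$\mathbb E\vartheta_{[k]}\ge\mathbb E\min_{f\in\mathcal F_{[k]}}\frac1n\sum_j\varphi_f(y_j)-C\sqrt{k\sigma/m},\qquad\varphi_f(y):=\min_v\mathbb E_x\Theta(x,y,f(x),v).$$
For each fixed $f$ we have $\mathbb E_y\varphi_f(y)\ge\vartheta$. Condition on $y_1,\dots,y_k$, discard these $k$ nonnegative terms, and apply (6) to the remaining ones. The expected minimum is then at least $\vartheta-k/n-C\sqrt{k\sigma/n}$. Each error term above is at most $Cn^{-1/4}\sqrt\sigma$. ∎

**Assumption 4.11.** We have $M_{tj}=\langle x_t,y_j\rangle/\sqrt s$ for independent standard Gaussian vectors $x_t,y_j\in\mathbb R^s$, and $m\ge n\ge s^5$.

As $s\to\infty$, Chebyshev's inequality and the central limit theorem give $\operatorname{av}M^2\to1$ and $\operatorname{err}(0)\to e_0$ in probability. So Theorem 4.6 applies to these matrices with high probability, and $e_0$ is the limiting error of the zero predictor.

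**Lemma 4.12.** For every $\varepsilon\in(0,1)$ there are $\eta>0$ and $s_0$ such that the following holds under Assumption 4.11 when $s\ge s_0$. With probability at least $1-\varepsilon$, every pair of any width with $A(U,V)\le\eta s^{1-q/4}$ has $\operatorname{err}(UV)\ge e_0-\varepsilon$.

*Proof.* We prove the bound $e_0-10\varepsilon$, which suffices. Take $\kappa$ from Lemma 4.9 and set
$$\eta=\varepsilon\kappa,\qquad A=\eta s^{1-q/4},\qquad K=s^2,\qquad h=s^{-1/2}.$$
Define
$$\Sigma=\{u\in s^{-4}\mathbb Z^{2K}:\rho(u)\le\kappa s\},\qquad\Theta(x,y,u,v)=\ell\Big(\frac{\langle u,v\rangle-\langle x,y\rangle}{\sqrt s}\Big).$$
A vector with $\rho\le\kappa s$ has entries of modulus at most $s$. Thus $\log|\Sigma|\le2s^2\log(2s^5+1)$, and $n^{-1/4}\sqrt{\log|\Sigma|}\to0$ as $s\to\infty$. By Lemmas 4.9 and 4.10, for large $s$ the event $\hat\vartheta\ge e_0-2\varepsilon$ has probability at least $1-\varepsilon$. We work on this event.

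Let $A(U,V)\le A$. Drop the terms with $a_k=0$, and rescale the others so that
$$\|U_{:k}\|_q^q/m=\|V_{k:}\|_q^q/n=a_k.$$
Lemma 4.1 gives a matrix $L$ with $\operatorname{av}\ell(UV-L)\le2h^{-q}A^2/K=2\eta^2$. By (3),
$$\operatorname{err}(L)\le\operatorname{err}(UV)+3\eta.$$

Factor $B_K$ as in (4). Padding with zeros if necessary, define vectors in $\mathbb R^{2K}$ by
$$u_t=s^{1/4}(U_{t1},\dots,U_{tK},f_t),\qquad v_j=s^{1/4}(V_{1j},\dots,V_{Kj},g_j).$$
Then $L_{tj}=\langle u_t,v_j\rangle/\sqrt s$. Bounding $\rho$ by $\|\cdot\|_q^q$ on the first block and by $\|\cdot\|^2$ on the second, we get
$$\frac1m\sum_t\rho(u_t)\le s^{q/4}A+s^{1/2}h^{1-q/2}A=2\eta s.$$
The same bound holds for the $v_j$.

Replace by zero every $u_t$ and $v_j$ with $\rho>\kappa s$. This affects at most a fraction $2\varepsilon$ of the rows and a fraction $2\varepsilon$ of the columns. Round the remaining vectors toward zero onto $s^{-4}\mathbb Z^{2K}$. Rounding does not increase $\rho$, and it changes each inner product by at most $2K\cdot2s\cdot s^{-4}=4/s$. All vectors now lie in $\Sigma$, so
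$$e_0-2\varepsilon\le\hat\vartheta\le\operatorname{err}(UV)+3\eta+4\varepsilon+8s^{-3/2}.$$
For large $s$ this gives $\operatorname{err}(UV)\ge e_0-10\varepsilon$. ∎

We can now prove the lower bound.

**Theorem 4.13 (Necessity).** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose Assumption 4.11 holds and
$$1\le d\le c\min\{r-s,\ s^{2-q/2}\}.$$
Then with probability at least $1-\varepsilon$, simultaneously for all $\lambda,\gamma>0$, every global minimizer of (1) satisfies
$$\operatorname{err}(UV)\ge e_0-\varepsilon.$$

*Proof.* Take $\eta$ and $s_0$ from Lemma 4.12 with $\varepsilon/2$ in place of $\varepsilon$. For small $c$, the hypothesis forces $s\ge s_0$ and $r\ge s+2$.

The factors $U^*_{t:}=s^{-1/4}x_t^\top$ and $V^*_{:j}=s^{-1/4}y_j$ satisfy the conditions of Lemma 4.7 with $\alpha=\alpha'=s^{1-q/4}$. We obtain an exact fit with
$$\mathbb E\,A(U',V')\le(\sqrt6+\sqrt{15})\sqrt c\;s^{1-q/4}\le7\sqrt c\;s^{1-q/4}.$$
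If $7\sqrt c\le\eta\varepsilon/2$, Markov's inequality gives $A(U',V')\le\eta s^{1-q/4}$ with probability at least $1-\varepsilon/2$. By (8), the same bound then holds for every global minimizer, whatever $\lambda$ and $\gamma$ are. Lemma 4.12 completes the proof. ∎

For $r\ge2s$ we have $r-s\ge r/2$. Theorems 4.6 and 4.13 therefore match up to factors that depend only on $\varepsilon$.

## 5 Consequences for the Choice of Regularizer

### 5.1 Comparison between local and global minimizers

When $q<2$, a vanishing pair $(U_{:k},V_{k:})$ is locally stable. A good narrow solution therefore remains a local minimizer at every larger width.

**Proposition 5.1.** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose $q<2$, Assumption 4.11 holds, and
$$s/c\le d\le c\min\{r-s,\ s^{2-q/2}\},\qquad0<\mu\le s^{q/4-1}\sqrt{s/d}.$$
With probability at least $1-\varepsilon$, problem (1) has a local minimizer with error at most $\varepsilon$, while all its global minimizers have error at least $e_0-\varepsilon$.

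*Proof.* The statement about global minimizers is Theorem 4.13, applied with $\varepsilon/2$. Let $(\bar U,\bar V)$ be a global minimizer of (1) at width $s$. For small $c$, the rank $s$ is large, and Theorem 4.6 at width $s$ gives $\operatorname{err}(\bar U\bar V)\le C\omega(c)\le\varepsilon$ with probability at least $1-\varepsilon/2$.

Pad this pair with zeros to width $r$, and consider a nearby point $([U,U'],[V;V'])$. The loss is locally Lipschitz in the product, and $\|\cdot\|_q\ge\|\cdot\|_F$. So, for a constant $\Lambda$ depending on the instance,
$$F([U,U'],[V;V'])\ge F(U,V)-\Lambda\|U'\|_F\|V'\|_F+\frac\lambda p\|U'\|_F^q+\gamma\|V'\|_F^q.$$
Since $q<2$, the last three terms have a nonnegative sum when $U'$ and $V'$ are small. Also $F(U,V)\ge F(\bar U,\bar V)$. Hence the padded pair is a local minimizer. ∎

### 5.2 Effect of sparse true factors

One might expect the $\ell_1$ penalty to have an advantage when the true factors are sparse. We test this in an extreme case. Divide the users into $s$ groups of equal size, and let $U^*\in\{0,1\}^{m\times s}$ record the group of each user. Let $V^*\in\{\pm1\}^{s\times n}$ have independent uniform entries, and put $M=U^*V^*$.

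**Proposition 5.2.** Let $n\ge s$ and $r\ge2s$. For every $q\in[1,2]$, the following statements hold.

(a) If $d\ge s$ and $0<\mu\le d^{-1/2}$, then with probability at least $1-5e^{-m}$ every global minimizer has error at most $C\omega(s/d)$.

(b) For every $\varepsilon\in(0,1)$ there is $c>0$ such that, if $1\le d\le cs$, then with probability at least $1-\varepsilon$ every global minimizer has error at least $1/2-\varepsilon$, for all $\lambda,\gamma>0$.

(c) If $m\ge sn$, there is an estimator whose error is at most $(2+\log s)/d$ with probability at least $1-e^{-m}$.

*Proof.* (a) Each term of $(U^*,V^*)$ has $a_k=s^{-1/2}$, so this pair has cost $\sqrt s$. Apply (8) and Theorem 4.4.

(b) Lemma 4.7 applies with $\alpha=1$ and $\alpha'=s$, and gives an exact fit of expected cost at most $7\sqrt d$. With probability at least $1-\varepsilon/2$, every global minimizer therefore has cost at most $14\sqrt d/\varepsilon$. Apply Lemma 4.1 with $h=1$ and $K=\lceil Cd/\varepsilon^4\rceil$. By (3), the resulting matrix $L$ has $\operatorname{err}(L)\le\operatorname{err}(UV)+\varepsilon/2$.

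From each group, select the row of $L$ with the smallest error. These rows form an $s\times n$ matrix of rank at most $2K$. An entry whose sign differs from that of $V^*$ has loss one, so the fraction of such entries is at most $\operatorname{err}(L)$.

For small $c$ we have $4K\le s$. By Lemma 3.3(b), the $s\times n$ matrices of rank at most $2K$ then have at most $(4es/K)^{4Kn}$ sign patterns. By Hoeffding's inequality, a fixed pattern differs from $V^*$ on less than a fraction $(1-\varepsilon)/2$ of the entries with probability at most $e^{-\varepsilon^2sn/2}$. When $c$ is small, $K/s$ is small and $s$ is large, so the union bound is at most $\varepsilon/2$. Outside these events, $\operatorname{err}(UV)\ge1/2-\varepsilon$.

(c) Output any sign matrix with at most $s$ distinct rows that agrees with the sample. There are at most $s^m2^{sn}$ sign matrices with at most $s$ distinct rows. One that is wrong on more than a fraction $\delta$ of the entries agrees with the sample with probability at most $e^{-\delta md}$. Take $\delta=(2+\log s)/d$ and apply a union bound. ∎

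On this model, the $\ell_1$ penalty thus needs the same order of ratings as the ridge penalty.

## 6 Conclusion

We determined, up to constant factors, how many ratings per user are needed by matrix completion with entrywise $\ell_q^q$ penalties on both factors. For $1\le q\le2$ and $r\ge2s$, the number is $\min\{r,s^{2-q/2}\}$. Within this family, only the ridge penalty keeps the sample complexity linear in the rank at every width. The $\ell_1$ penalty completes low-rank matrices at every width, but it can need $\sqrt s$ times as many ratings.

The threshold concerns approximate recovery by global minimizers. It does not say which stationary point FedMC-ADMM reaches, and Proposition 5.1 shows that this choice can decide the outcome. The experiments in [1] use widths far below the average number of ratings per user, so they lie outside the range of our lower bound. We leave open whether exact recovery has the same exponent, and how far the condition $n\ge s^5$ can be relaxed.
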